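\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\subsubsection}[1]{\par\smallskip\noindent\textbf{#1.}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\begin{document}
\title{A Short Convergence Proof for Strategy Synthesis in Gray-Box Markov
Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for Gray-Box Strategy Synthesis}
\institute{}
\maketitle

\begin{abstract}
An agent that learns from samples should eventually act optimally.
For \emph{gray-box} Markov decision processes (MDPs), whose graph is known
but whose probabilities are not, Baier, Dubslaff, Wienh\"oft, and Kiebel
established this for an algorithm that learns an \emph{interval MDP} by
\emph{lower confidence bound} sampling.
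In this paper, we prove their convergence theorem in full generality without
any theory of interval MDPs.
One induction compares the computed value bounds directly with the true value
function and also gives an explicit error estimate.
We further show that their accompanying confidence guarantee is false as
stated, and prove it for slightly wider intervals.
\end{abstract}

\section{Introduction}

In \emph{reinforcement learning (RL)}, an agent improves its behavior by
interacting with an environment that it does not fully know.
A model-based agent estimates the environment, usually a \emph{Markov decision
process (MDP)}, and plans in the estimate.
If it records a confidence interval for each transition probability, its model
is an \emph{interval MDP (IMDP)}, and planning gives a pessimistic and an
optimistic estimate of the achievable reward.
Baier, Dubslaff, Wienh\"oft, and Kiebel~\cite{BDWK} designed such an algorithm
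for MDPs with known graph and arbitrary rewards in which every strategy reaches
a goal.
Their \emph{lower confidence bound (LCB)} sampling mostly follows the
pessimistic estimate.
Their main theorem~\cite[Theorem~2]{BDWK} says that both estimates, and the
strategies derived from them, nevertheless become optimal in the limit.

In this paper, we give a simpler proof of that theorem.
The original argument has four steps:
(1)~value iteration converges on a fixed IMDP, by a contraction lemma
from~\cite{Wu} and Banach's theorem;
(2)~its limits are the values of two extremal MDPs, which exist
by~\cite{Givan,Wu};
(3)~the learned intervals shrink to the true probabilities; and
(4)~the values of the extremal MDPs therefore approach the true value.
A complete account along these lines must also prove the continuity used
in~(4), and must make~(1) uniform, because the IMDP changes while the number of
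iterations grows.

We keep step~(3) and replace everything else by one induction.
Whatever an interval update minimizes or maximizes, it is an ordinary Bellman
update with slightly wrong probabilities.
We measure the resulting error in units of the expected time to reach a goal in
the \emph{true} MDP.
This time drops by at least $1$ in a true step, and hence by at least $1/2$ in
a slightly wrong step.
The remaining half is enough to absorb the new error and to shrink the old one.
Fixed points of the IMDP never enter the argument.
Our contributions are:
\begin{itemize}
\item A short proof of the convergence theorem for the original algorithm,
with an explicit error estimate (see Section~\ref{sec:lcb}).
\item A counterexample to the separate confidence guarantee
\cite[Theorem~1]{BDWK}, and a proof of a corrected version
(see Section~\ref{sec:rl}). The convergence proof depends on neither.
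\end{itemize}

\subsubsection{Related work}
Weighting states by their expected time to termination is a classical device
for a single, known MDP. It goes back to Hoffman and Veinott~\cite{Veinott};
see also Tseng~\cite{Tseng}, Bertsekas and
Tsitsiklis~\cite[Proposition~2.2]{NDP}, and the error bounds reviewed by
Hansen~\cite{Hansen}.
Separating model error from propagated error is familiar from the simulation
lemma~\cite{Kearns} and from the analysis of value iteration with estimated
probabilities by Gullapalli and Barto~\cite{GB}.
We claim neither idea. Our point is that together they make steps (1), (2),
and~(4) unnecessary.
The exploration estimate for step~(3) is that of~\cite{BDWK}, adjusted for the
priority given to untried actions.

Related learning algorithms for reachability are analyzed
in~\cite{AKW,Pala}.
The closest recent work is by Kueffner, Meggendorfer, Weininger, and
Wienh\"oft~\cite{KMWW}.
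Their convergence argument also passes through the exact values of the learned
model: it combines a continuity property of these values with a solver whose
numerical error vanishes.
They point out that algorithms of this family use fixed-time confidence
intervals unsoundly, and show that data-dependent stopping can break the
guarantee.
Our counterexample transfers this mechanism to a fixed number of episodes.
That interval estimation can abandon a good action forever was already observed
by Kaelbling~\cite{Kaelbling}.
Our correction is the standard one of spreading the error tolerance over all
sample sizes~\cite{AKW,KMWW}.

\subsubsection{Supplements}
All proofs are given in the appendix. Appendices~\ref{app:vi}
and~\ref{app:lcb} form the entire proof of the main theorem.

\section{Preliminaries}\label{sec:prelim}

For real functions $t,f$ on a finite set we write
$t\cdot f=\sum_x t(x)f(x)$, $\|f\|=\max_x|f(x)|$, and
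$\|f\|_1=\sum_x|f(x)|$. Inequalities between functions are pointwise.

\subsubsection{Markov decision processes (MDPs)}
An MDP $\cM=(S,A,\imath,G,R,T)$ has finite sets $S$ of states and $A$ of
actions, an initial state $\imath$, goal states $G\subseteq S$, and rewards
$R\colon S\to\mathbb{R}$.
Goal states have no actions.
Every other state $s$ has a non-empty set $\Act(s)\subseteq A$, and each
$a\in\Act(s)$ has a successor distribution $T(s,a)$ with support $\Post(s,a)$.
We call such an $(s,a)$ a \emph{pair}.
A \emph{strategy} assigns to each $s\notin G$ a distribution over $\Act(s)$.

As in the proof in~\cite{BDWK}, all states are reachable from $\imath$.
(Unreachable states are never sampled, so nothing can be learned about them.)
Also as in~\cite{BDWK}, $\cM$ is \emph{contracting}: every strategy reaches $G$
almost surely.
This then holds from every state, since otherwise some strategy could move from
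$\imath$ into a set of non-goal states and stay there.

\subsubsection{Value and quality functions}
The \emph{Bellman equations} of $\cM$ are $V(s)=R(s)$ for $s\in G$ and
\[
  V(s)=R(s)+\max_{a\in\Act(s)}T(s,a)\cdot V \qquad\text{for } s\notin G.
\]
We use only the following basic fact about MDPs~\cite{BT91}, which already
underlies the statement of the main theorem.
In a contracting MDP with real rewards, these equations have a unique solution
$V^*$.
The number $V^*(s)$ is the largest expected reward that can be accumulated from
$s$, up to and including the goal state.
A strategy attains $V^*$, and is called \emph{optimal}, if it only picks actions
that maximize the \emph{quality} $Q^*(s,a)=R(s)+T(s,a)\cdot V^*$.

\section{Interval MDP reinforcement learning}\label{sec:rl}

In this section, we recall the algorithm of~\cite{BDWK} and discuss its
confidence guarantee.
The agent knows $\cM$ except for $T$.
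It also knows the sets $\Post(s,a)$ and a lower bound $p_{min}>0$ on all
non-zero transition probabilities.

\subsection{From samples to intervals}

We use the usual stack model of sampling~\cite[Section~4.6]{LS}.
For each pair $(s,a)$, an infinite sequence of independent samples from
$T(s,a)$ is drawn in advance, and the $n$-th execution of the pair reveals the
$n$-th sample.
Let $\mu^{s,a}_n$ be the empirical distribution of the first $n$ samples.

Fix an error tolerance $\delta\in\ ]0,1[$.
Let $N_t$ count the transitions that belong to pairs with more than one
successor, and put $\eta=\delta/\max\{N_t,1\}$.
The intervals of~\cite{BDWK} have the \emph{radius}
\begin{equation}\label{eq:radius}
  c(n)=\sqrt{\frac{\log(2/\eta)}{2n}}.
\end{equation}
Suppose that $(s,a)$ has been executed $n=\#_k(s,a)$ times by the end of
episode $k$.
The learned IMDP then allows the set $D_k(s,a)$ of all distributions $t$ on
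$\Post(s,a)$ with
\[
  t(s')\geq p_{min}
  \quad\text{and}\quad
  |t(s')-\mu^{s,a}_n(s')|\leq c(n)
  \qquad\text{for all } s'\in\Post(s,a).
\]
For $n=0$ the second condition is omitted.
The two conditions can contradict each other, a case left unspecified
in~\cite{BDWK}.
We then put $D_k(s,a)=\{\mu^{s,a}_n\}$; any other distribution satisfying the
second condition would serve equally well.

\subsubsection{Value iteration on the learned model}
The lower and upper updates of a function $V$ take the value $R(s)$ at $s\in G$,
and at $s\notin G$ the values
\begin{equation}\label{eq:update}
  R(s)+\max_{a\in\Act(s)}\ \min_{t\in D_k(s,a)}t\cdot V
  \qquad\text{and}\qquad
  R(s)+\max_{a\in\Act(s)}\ \max_{t\in D_k(s,a)}t\cdot V,
\end{equation}
respectively.
Iteration starts from bounds $L\leq V^*\leq U$ that are computed from the
graph, the rewards, and $p_{min}$.

\subsection{The algorithm and its confidence guarantee}

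Given $K,N\geq1$, the algorithm starts with the uniform sampling strategy
$\sigma$ and performs the following steps in each episode $k=1,\dots,K$.
\begin{enumerate}
\item Sample $N$ runs from $\imath$, each until it reaches $G$ or has length
$|S|$. In each state, take an untried action if there is one, and otherwise
follow $\sigma$.
\item Form the sets $D_k(s,a)$.
\item Apply $k|S|$ lower updates to $L$ and $k|S|$ upper updates to $U$.
Call the results $\lo V_k$ and $\up V_k$.
\item Let $\lo\sigma_k$ and $\up\sigma_k$ pick in each state an action
maximizing, respectively,
\[
  \lo Q_k(s,a)=R(s)+\min_{t\in D_k(s,a)}t\cdot\lo V_k,
  \qquad
  \up Q_k(s,a)=R(s)+\max_{t\in D_k(s,a)}t\cdot\up V_k,
\]
with ties broken arbitrarily. Then update $\sigma$.
\end{enumerate}
The output is $\lo V_K,\up V_K,\lo\sigma_K,\up\sigma_K$.
\emph{Upper confidence bound (UCB)} sampling sets $\sigma=\up\sigma_k$.
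\emph{LCB} sampling has a parameter $\epsilon\in\ ]0,1]$: it picks a uniformly
random action with probability $\epsilon$ and otherwise follows $\lo\sigma_k$.
No episode depends on $K$, so we read the outputs for all $K$ from one infinite
execution.

According to \cite[Theorem~1]{BDWK}, each state $s$ satisfies
$\lo V_K(s)\leq V^*(s)\leq\up V_K(s)$ with probability at least $1-\delta$.
The proof there applies Hoeffding's inequality with the sample size
$\#_K(s,a)$, which itself depends on the samples.
This gap cannot be closed.

\begin{proposition}\label{prop:counter}
Let $\delta,\alpha\in\ ]0,1[$ and $N=1$, and use the radius~\eqref{eq:radius}.
For UCB sampling, and also for LCB sampling with a suitable $\epsilon>0$, there
are an acyclic MDP, a bound $p_{min}$, a state $x$, and a number $K$ such that
$\up V_K(x)<V^*(x)$ with probability at least $1-\alpha$.
\end{proposition}

In the example, given in Appendix~\ref{app:counter}, the agent stops visiting
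$x$ once it has underestimated it.
A slightly larger radius restores the guarantee.

\begin{theorem}\label{thm:sound}
Replace~\eqref{eq:radius} by $c(n)=\sqrt{\log(2n(n+1)/\eta)/(2n)}$.
Then, for every way of updating $\sigma$, with probability at least $1-\delta$
we have $\lo V_K\leq V^*\leq\up V_K$ for all $K$ simultaneously.
\end{theorem}

The proof, in Appendix~\ref{app:env}, is a union bound followed by the
monotonicity argument of~\cite{BDWK}.

\section{Convergence under lower confidence bound sampling}\label{sec:lcb}

We now turn to the main theorem, \cite[Theorem~2]{BDWK}.
It holds for the original radius, because the intervals only have to approach
the true probabilities and need not contain them.

\begin{theorem}\label{thm:main}
Let $\cM$ be a contracting MDP, $\delta\in\ ]0,1[$, $N\geq1$, and
$\epsilon\in\ ]0,1]$.
Use LCB sampling with the radius~\eqref{eq:radius}, or with any other radius
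$c(n)\to0$.
Then, almost surely, $\lo V_K\to V^*$ and $\up V_K\to V^*$ as $K\to\infty$,
and $\lo\sigma_K$ and $\up\sigma_K$ are optimal for all sufficiently large $K$.
\end{theorem}

The proof has two parts, which are linked by the \emph{model error}
\[
  e_k=\max_{(s,a)}\ \max_{t\in D_k(s,a)}\|t-T(s,a)\|_1 .
\]
Let $H$ be the largest expected number of states on a run of $\cM$ to $G$, over
all starting states and strategies.
The induction in Appendix~\ref{app:vi} shows that $e_K\leq 1/(2H)$ implies
\begin{equation}\label{eq:error}
  \|\lo V_K-V^*\|\ \leq\
  2H\,\|V^*\|\,e_K+H\Bigl(1-\frac1{2H}\Bigr)^{K|S|}\|L-V^*\|,
\end{equation}
and likewise for $\up V_K$ with $U$ in place of $L$.
Appendix~\ref{app:lcb} shows that $e_K\to0$ almost surely.

With the radius of Theorem~\ref{thm:sound}, both theorems apply.
One may then run LCB sampling until $\|\up V_K-\lo V_K\|$ falls below any
prescribed positive precision.
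This happens almost surely, and the returned bounds enclose $V^*$ with
probability at least $1-\delta$.

\section{Concluding remarks}

We proved the convergence theorem of~\cite{BDWK} by comparing each iterate
directly with the true value function.
The argument does not use that the sets $D_k(s,a)$ are given by intervals, nor
which of their elements an update selects.
It therefore applies to other confidence regions that shrink to the true
distributions, and to every sampling rule that executes all pairs infinitely
often.
Our LCB counterexample needs a very small $\epsilon$.
We have not determined how often the original bounds fail for the parameters
used in practice.

\appendix
\section{Appendix}

In this appendix, we prove Theorems~\ref{thm:sound} and~\ref{thm:main}.
The two proofs are independent.

\subsection{Environment approximation}\label{app:env}

\paragraph{Proof of Theorem~\ref{thm:sound}.}
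Fix a transition $(s,a,s')$ and a number $n\geq1$.
By Hoeffding's inequality~\cite{Hoeffding},
\[
  \mathbb{P}\bigl(|\mu^{s,a}_n(s')-T(s,a)(s')|>c(n)\bigr)
  \leq 2\exp\bigl(-2n\,c(n)^2\bigr)=\frac{\eta}{n(n+1)}.
\]
The probability is $0$ if $(s,a)$ has only one successor.
Summing over all $n$ and the other $N_t$ transitions gives at most $\delta$.
So with probability at least $1-\delta$ we have $T(s,a)\in D_k(s,a)$ for all
pairs and all $k$.

On this event, taking $t=T(s,a)$ in~\eqref{eq:update} shows that the lower
update preserves the inequality $V\leq V^*$ and the upper update preserves
$V\geq V^*$.
Since $L\leq V^*\leq U$, the claim follows. \qed

\subsection{Value iteration with inexact probabilities}\label{app:vi}

Let $W$ be the value function of $\cM$ when every state has reward $1$.
Then $H=\|W\|$, and
\begin{equation}\label{eq:W}
  1\leq W\leq H,
  \qquad
  T(s,a)\cdot W\leq W(s)-1\quad\text{for every pair }(s,a).
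\end{equation}
Put $\gamma=1-1/(2H)$, so that $0<\gamma<1$ and $W-\frac12\leq\gamma W$.

We say that $V'$ arises from $V$ by an \emph{$e$-step} if $V'=R$ on $G$ and
\[
  V'(s)=R(s)+\max_{a\in\Act(s)}t^a_s\cdot V\qquad\text{for } s\notin G,
\]
for some distributions $t^a_s$ with $\|t^a_s-T(s,a)\|_1\leq e$.
These distributions may depend on $V$ and may change from step to step.

\begin{lemma}\label{lem:step}
Let $e\leq1/(2H)$, and let $V_0,V_1,\dots$ be functions such that each
$V_{i+1}$ arises from $V_i$ by an $e$-step. Then for all $i$,
\[
  |V_i-V^*|\leq\theta_iW,
  \qquad\text{where}\quad
  \theta_i=2e\|V^*\|+\gamma^i\|V_0-V^*\|.
\]
\end{lemma}

\paragraph{Proof.}
We use induction on $i$. The case $i=0$ holds because $W\geq1$.
Assume the claim for $i$, fix a pair $(s,a)$, and let $t=t^a_s$ be the
distribution used in the next step.
By~\eqref{eq:W}, $t\cdot W\leq T(s,a)\cdot W+eH\leq W(s)-\frac12$. Hence
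\begin{align*}
  |t\cdot V_i-T(s,a)\cdot V^*|
  &\leq t\cdot|V_i-V^*|+e\|V^*\|\\
  &\leq \theta_i\bigl(W(s)-\tfrac12\bigr)+e\|V^*\|\\
  &= 2e\|V^*\|\,W(s)+\gamma^i\|V_0-V^*\|\bigl(W(s)-\tfrac12\bigr)\\
  &\leq \theta_{i+1}W(s).
\end{align*}
As $|\max_a x_a-\max_a y_a|\leq\max_a|x_a-y_a|$, this proves the claim for
$i+1$ outside $G$. On $G$ we have $V_{i+1}=R=V^*$. \qed

\subsection{LCB sampling}\label{app:lcb}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We first show that $e_K\to0$ almost surely.
Fix a pair $(s,a)$ and a shortest path from $\imath$ to $s$, followed by the
action $a$.
The path consists of distinct non-goal states, so it fits into one run together
with the final step.
Call a run \emph{good} if it executes $(s,a)$ or a previously untried pair.
In each state of the path, the agent either takes an untried action or
continues along the path with probability at least $\epsilon p_{min}/|A|$.
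So, whatever happened earlier, a run is good with probability at least
$q=(\epsilon p_{min}/|A|)^{|S|}>0$.

The probability that $m$ given consecutive runs all fail to be good is
therefore at most $(1-q)^m$, which tends to $0$.
Hence almost surely infinitely many runs are good.
Only finitely many runs execute a previously untried pair, so
$\#_K(s,a)\to\infty$.
With $n=\#_K(s,a)$, every $t\in D_K(s,a)$ satisfies
\[
  \|t-T(s,a)\|_1\leq|S|\,c(n)+\|\mu^{s,a}_n-T(s,a)\|_1 .
\]
By the strong law of large numbers, the right-hand side almost surely tends to
$0$ as $n\to\infty$.
There are finitely many pairs, so $e_K\to0$ almost surely.
Fix an execution in which this holds.

Next, we consider the values.
Both updates in~\eqref{eq:update} are $e_k$-steps: take for $t^a_s$ a
distribution that attains the inner minimum or maximum.
Once $e_K\leq1/(2H)$, Lemma~\ref{lem:step} with $V_0=L$ and $i=K|S|$
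gives~\eqref{eq:error}, and with $V_0=U$ it gives the same estimate for
$\up V_K$.
Thus $\lo V_K\to V^*$ and $\up V_K\to V^*$.

Finally, we consider the strategies. For every pair,
\[
  |\lo Q_K(s,a)-Q^*(s,a)|\leq\|\lo V_K-V^*\|+e_K\|V^*\|\longrightarrow0,
\]
and likewise for $\up Q_K$.
As there are finitely many pairs, for all large $K$ every action that maximizes
$\lo Q_K(s,\cdot)$ or $\up Q_K(s,\cdot)$ also maximizes $Q^*(s,\cdot)$.
So $\lo\sigma_K$ and $\up\sigma_K$ are optimal. \qed

\medskip\noindent
The proof also covers two other readings of the algorithm in~\cite{BDWK}.
First, the exploration parameter may decay.
If episode $k$ uses $\epsilon_k\in\ ]0,1]$ with
$\sum_k\epsilon_k^{|S|}=\infty$, then $(1-q)^m$ becomes a product that still
tends to $0$.
Second, the strategies may be derived from the exact quality bounds of the
IMDP instead of the computed ones.
The value function $V$ of any MDP with distributions in the sets $D_K(s,a)$
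arises from itself by an $e_K$-step.
For large $K$, letting $i\to\infty$ in Lemma~\ref{lem:step} gives
$\|V-V^*\|\leq2H\|V^*\|e_K$, so the exact quality bounds also converge
to $Q^*$.

\section{A counterexample for the original radius}\label{app:counter}

\paragraph{Proof of Proposition~\ref{prop:counter}.}
The MDP has parameters $M\geq1$ and $\lambda=p_{min}\leq\frac12$.
It has four goal states, and four further states $\imath,d,x,y$ with
reward~$0$.
\begin{itemize}
\item The only action of $\imath$ leads to $d$ or $y$, each with probability
$\frac12$.
\item In $d$, action $a$ leads to $x$ and action $b$ leads to $y$.
\item The only action of $x$ leads to a goal with reward $1$ or a goal with
reward $0$, each with probability $\frac12$. Thus $V^*(x)=\frac12$.
\item The only action of $y$ leads with probability $\lambda$ to a goal with
reward $\frac12-M$ (the \emph{rare} transition), and otherwise to a goal with
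reward $\frac12$.
\end{itemize}
Here $N_t=6$, so $c(n)=\kappa/\sqrt n$ with
$\kappa=\sqrt{\log(12/\delta)/2}>1$.
After any episode, let $n$ and $m$ count the visits to $x$ and $y$, and let
$p_n$ be the observed frequency of reward $1$ from $x$.
Put $c(0)=\kappa$ and $p_0=\frac12$.

\subsubsection{The choice in $d$}
Suppose that $\lambda\leq c(K)$ and that the rare transition has not occurred.
Value iteration is exact at $x$ and $y$ after two updates.
So after an episode $k\leq K$,
\begin{align*}
  \lo Q_k(d,a)&=\max\{p_n-c(n),\lambda\}, &
  \lo Q_k(d,b)&=\tfrac12-M\min\{c(m),1-\lambda\},\\
  \up Q_k(d,a)&=\min\{p_n+c(n),1-\lambda\}, &
  \up Q_k(d,b)&=\tfrac12-M\lambda,
\end{align*}
and $\up V_k(x)=\up Q_k(d,a)$.
Define the \emph{switching condition} for UCB and LCB sampling, respectively,
as
\begin{align}
  p_n+c(n)&<\tfrac12, \tag{U}\\
  \max\{p_n-c(n),0\}&<\tfrac12-Mc(m). \tag{L}
\end{align}
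We exclude the countably many $M$ for which the two sides of (L) can be equal.
For fixed $M$ and $K$, only finitely many triples $(n,m,p_n)$ can occur, and
$\frac12-M(1-\lambda)\leq0$.
Hence, for all sufficiently small $\lambda$, the sampling rule strictly prefers
$b$ when its switching condition holds, and strictly prefers $a$ otherwise.

\subsubsection{The parameters}
Consider the auxiliary process in which the rare transition never occurs and
the agent, after trying both actions of $d$ once, always takes~$a$.
Its counts and frequencies do not depend on $M$, $K$, $\lambda$, or $\epsilon$.
Almost surely $n$ runs through all natural numbers and $m/n\to1$, so
$c(n)/c(m)$ stays bounded.
Choose $M$ so large that, with probability at least $1-\alpha/3$, we have
$Mc(m)\geq2c(n)$ at all times.
On this event, (L) implies (U).

The law of the iterated logarithm~\cite{HW} gives
$\liminf_n\sqrt n\,(p_n-\frac12)=-\infty$ almost surely, whereas
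$\sqrt n\,c(n)$ and $\sqrt n\,c(m)$ tend to $\kappa$.
So each switching condition almost surely holds at some time.
Choose $K$ such that the relevant one is met within $K$ episodes with
probability at least $1-\alpha/3$.
Lastly, choose $\lambda$ as small as required above, and $\lambda,\epsilon>0$
so small that $K(\lambda+\epsilon)\leq\alpha/3$.
Then, with probability at least $1-\alpha/3$, the $K$ runs of the algorithm
contain neither the rare transition nor an exploration step in~$d$.

\subsubsection{The outcome}
Run the algorithm and the auxiliary process with the same samples at $\imath$
and $x$ and the same order of untried actions.
With probability at least $1-\alpha$, all three events occur.
The two processes then agree until the switching condition first holds, which
is by episode $K$.
At that moment (U) holds, so $n\geq1$ and $a$ has been tried.
From then on the algorithm takes $b$ in $d$: the count $n$ stays fixed and $m$
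can only grow, so the switching condition persists.
Therefore (U) still holds after episode $K$, and
$\up V_K(x)\leq p_n+c(n)<\frac12=V^*(x)$. \qed

\end{document}
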